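# On the FDR of the SAC-SBL Algorithm: A Proof by One Change of Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAC-SBL algorithm of Ma, Wu and Liu detects anomalies by relaxing a step-up test with one uniform random variable. Their main theorem says that it controls the false discovery rate (FDR), keeps every discovery of the deterministic SAC-BL algorithm, and sometimes makes more. Earlier arguments bound the contribution of each hypothesis separately, for example by stochastic rounding or by an inequality for monotone rejection counts. This note gives a proof that needs neither tool. When the integral over the uniform variable is rewritten as an integral over the rejection threshold, the Jacobian cancels the denominator of the false discovery proportion. What remains is bounded by the definition of a p-value. The proof is self-contained and allows ties and arbitrary dependence. We also correct a reversed inequality in the printed condition for strict improvement.

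## 1 Introduction

An anomaly detector needs a score function and a rule that turns scores into decisions. When many examples are screened together, a natural requirement on the rule is FDR control (Benjamini, Hochberg, 1995). Ma et al. (2025a) meet it by pairing a scoring network, SAC, with a betting-like (BL) rule. Ma et al. (2025b) then introduce a stochastic rule, SBL, that misses fewer anomalies. Their main result, Theorem 4.4, states that SBL retains FDR control and improves on BL.

The SBL rule is the U-eBH procedure of Xu, Ramdas (2023) applied to $\delta p_i^{-\gamma}$. These quantities are e-values, that is, they have mean at most one under the null (see Vovk, Wang, 2021). The existing proofs of FDR control fall into three groups.

- *Rounding proofs* represent the rule as the e-BH procedure (Wang, Ramdas, 2022) run on randomly rounded inputs (Xu, Ramdas, 2023). Definition 4.1 and Theorem 4.3 of Ma et al. (2025b) set up an argument of this kind.
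- *Weighting proofs* condition on the data and apply the theory of weighted step-up tests (Blanchard, Roquain, 2008; Ignatiadis et al., 2024). Xu and Ramdas point out this route.
- *Certificate proofs* verify a conditional budget for each hypothesis (Bose, Bartroff, 2026; Bai, Ramdas, 2026).

All three must estimate a ratio whose denominator, the number of rejections, is random. This suggests a question:

> *Can the denominator be cancelled instead of estimated?*

It can. If the uniform variable equals $u$ and there are $j$ rejections, the rejection threshold is $t=u/j$. Hence $du/j=dt$, and the denominator disappears.

The contributions of this note are the following.

1. We prove the FDR bound by one comparison of neighboring indices, one substitution and one elementary integral. The bound is known; the contribution is the proof.
2. We prove the remaining conclusions of Theorem 4.4 in a few lines. The third is false as printed in a degenerate case, and we prove it in exactly the cases where it is true.
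3. We observe that the same proof covers other thresholds, chosen after seeing both the data and the uniform variable.

## 2 Background

We use the notation of Ma et al. (2025b). For $i\in[n]=\{1,\dots,n\}$, the null hypothesis $H_{i;0}$ says that the testing example $X_i^{test}$ is normal. Let $\mathcal H_0$ and $\mathcal H_1$ index the true and false null hypotheses, and let $n_0=|\mathcal H_0|$.

**Definition 2.1 (P-values).** Random variables $p_1,\dots,p_n\in(0,1]$ are p-values if

$$\mathbb P(p_i\le x)\le x\qquad\text{for all } i\in\mathcal H_0 \text{ and } x\ge 0. \tag{1}$$

**Definition 2.2 (Error rates).** For a rejection set $\mathcal R\subseteq[n]$,

$$\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{\max\{1,|\mathcal R|\}},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}),\qquad \mathrm{FPR}=\frac{|\mathcal H_1\setminus\mathcal R|}{|\mathcal H_1|}.$$

Normal examples count as positive, so the false positive rate (FPR) is the fraction of anomalies missed.

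**Definition 2.3 (BL and SBL; Ma et al., 2025b, Definitions 2.3 and 4.2).** Fix $\alpha\in(0,1)$ and $\gamma,\delta>0$ with $\gamma+\delta\le1$, and put $a=\delta\alpha/n$. Sort the p-values as $p_{(1)}\le\dots\le p_{(n)}$, breaking ties by index. Let $\Lambda$ be uniform on $(0,1)$ and independent of them. With $\max\emptyset=0$, set

$$i^*_{BL}=\max\{j\in[n]: a\,p_{(j)}^{-\gamma}\ge 1/j\},\qquad i^*_{SBL}=\max\{j\in[n]: a\,p_{(j)}^{-\gamma}\ge \Lambda/j\}. \tag{2}$$

The sets $\mathcal R_{BL}$ and $\mathcal R_{SBL}$ consist of the first $i^*_{BL}$ and the first $i^*_{SBL}$ hypotheses in this order.

The SAC-BL and SAC-SBL algorithms apply these rules to

$$p_i=\frac{1+\sum_{l=1}^k\mathbf 1\big(s(X_l^{cal})\ge s(X_i^{test})\big)}{k+1}, \tag{3}$$

where $s$ is the trained score function and $X_1^{cal},\dots,X_k^{cal}$ are held-out normal examples. As usual, for $i\in\mathcal H_0$ the $k+1$ scores in Eq. (3) are taken to be exchangeable. This holds when these examples are i.i.d. and independent of the training.

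A standard rank argument (Vovk et al., 2005), included in Appendix A.3, then gives Eq. (1). The network plays no further role.

## 3 Controlling the FDR of SAC-SBL algorithm

The idea is to compare SBL with tests that use a fixed threshold, a viewpoint familiar from Storey et al. (2004). For $t>0$, let

$$S(t)=\{i\in[n]: a\,p_i^{-\gamma}\ge t\},\qquad V(t)=|S(t)\cap\mathcal H_0|.$$

Thus $V(t)$ counts the false discoveries at threshold $t$, and Eq. (1) bounds its mean. When SBL makes $j\ge1$ rejections, it rejects exactly $S(\Lambda/j)$. Substituting $t=\Lambda/j$ will give $\mathrm{FDR}\le\int_0^\infty\mathbb E V(t)\,dt$, and with it the first conclusion below.

**Theorem 3.1.** *Let $p_1,\dots,p_n$ be arbitrarily dependent p-values, for example those in Eq. (3). Then:*

1. *the FDR of SBL satisfies*
$$\mathrm{FDR}_{SBL}\le\frac{n_0}{n}\cdot\frac{\delta\alpha}{1-\gamma}\le\alpha;$$
2. *$\mathbb P(\mathcal R_{BL}\subseteq\mathcal R_{SBL})=1$;*
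3. *$\mathbb P(|\mathcal R_{BL}|<|\mathcal R_{SBL}|)>0$ if and only if $\mathbb P(i^*_{BL}<n)>0$, and this condition always holds when $\mathcal H_0\neq\emptyset$.*

Appendix A.1 contains the proof. Conclusions 1 and 2 give the first two conclusions of Theorem 4.4 of Ma et al. (2025b).

**The condition in conclusion 3.** The printed theorem assumes that $\mathbb P(p_i^\gamma<a\,i^*_{BL})>0$ for some $i$. This is not sufficient. Take $n=1$, $\gamma=\delta=1/2$, $\alpha=0.05$ and $k=1600$, with one anomaly whose score always exceeds all calibration scores. Then $p_1^\gamma=1601^{-1/2}<1/40=a$. The printed condition holds, yet both rules always make exactly one rejection.

The discussion after their Theorem 4.5 shows that the condition is meant to exclude the case where everything is rejected. The intended inequality is therefore $p_i^\gamma>a\,i^*_{BL}$, which by Eq. (2) holds for some $i$ exactly when $i^*_{BL}<n$. Conclusion 3 is thus the intended statement together with its converse, and it agrees with the criterion in Theorem 4 of Xu, Ramdas (2023). It also gives the statement as printed whenever at least one testing example is normal.

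**Comparison with earlier proofs.** The rounding proof selects a maximizing index for each hypothesis and rounds the e-value accordingly. It then shows that rounding preserves means, proves that the rounded rule equals the original one, and applies the e-BH bound (Xu, Ramdas, 2023, Propositions 2 and 4 and Theorem 4).

The weighting proof is the shortest earlier argument known to us. Written out in full, it has five steps:

1. Split the FDP into one term per null hypothesis.
2. Relate rejection to the final threshold.
3. Check that the rejection count is nonincreasing in $\Lambda$.
4. Prove $\mathbb E[\mathbf 1(\Lambda\le c\,g(\Lambda))/g(\Lambda)]\le c$ for $c>0$ and nonincreasing $g\ge0$, and apply it to each term (Blanchard, Roquain, 2008, Lemma 3.2(i)).
5. Bound $\mathbb E\,p_i^{-\gamma}$.

Our proof keeps counterparts of the two routine steps, 2 and 5. Steps 1, 3 and 4, including the lemma that carries the argument, are replaced by the identity $du/j=dt$. That lemma also allows $\Lambda$ to be stochastically larger than uniform, which the theorem does not require.

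The closest earlier calculation is Theorem 4.1 of Bose, Bartroff (2026). They construct a larger rule from a monotone sequence of thresholds, find the conditional law of its rejection count, and evaluate a telescoping sum at each rank. The gaps between their thresholds equal the lengths of the sets $\{u>0:|S(u/j)|=j\}$ that appear in our proof. Since FDR control does not pass to subsets, they treat U-eBH separately, rank by rank, in their Proposition A.2. Our proof lets those sets overlap, so it needs neither monotone thresholds nor the law of the rejection count.

We did not have the full proofs concerning SBL or U-eBH in Ma et al. (2025b) or in the two 2026 preprints. Our description of those proofs rests on the statements and surrounding discussion.

**Other thresholds.** The proof of conclusion 1 uses just one property of SBL: its output is empty or is a set $S(\Lambda/j)$ of size $j$. The same FDR bound therefore holds for every measurable choice among these sets, even one made after seeing the data and $\Lambda$. Such a choice need not be monotone in $\Lambda$, so step 3 above can fail for it.

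## 4 Comparing the FPR of the two algorithms

The comparison of false positive rates (Ma et al., 2025b, Theorem 4.5) follows in the same way, again with the exact condition for strict improvement.

**Corollary 4.1.** *In the setting of Theorem 3.1, let $\mathcal H_1\ne\emptyset$. Then $\mathrm{FPR}_{SBL}\le\mathrm{FPR}_{BL}$ almost surely. The inequality is strict with positive probability if and only if $\mathbb P(\mathrm{FPR}_{BL}>0)>0$.*

Appendix A.2 contains the proof. In words, randomization lowers the expected FPR unless BL already finds every anomaly almost surely.

## 5 Conclusion

The SAC-SBL algorithm controls the FDR because the number of rejections is both the denominator of the FDP and the scale factor between the uniform variable and the threshold. The two cancel on integration, leaving only error counts at fixed thresholds. The means of these counts do not depend on how the p-values are coupled.

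## References

Bai Tian, Ramdas Aaditya. A uniform improvement to conformal risk control via a generalization of e-closure // arXiv:2610.35821. 2026.

Benjamini Yoav, Hochberg Yosef. Controlling the false discovery rate: a practical and powerful approach to multiple testing // Journal of the Royal Statistical Society, Series B. 1995. 57, 1. 289–300.

Blanchard Gilles, Roquain Etienne. Two simple sufficient conditions for FDR control // Electronic Journal of Statistics. 2008. 2. 963–992.

Bose Soumyabrata, Bartroff Jay. Optimal Certified Multiple Testing with E-values // arXiv:2611.01333. 2026.

Ignatiadis Nikolaos, Wang Ruodu, Ramdas Aaditya. E-values as unnormalized weights in multiple testing // Biometrika. 2024. 111, 2. 417–439.

Ma Xinsong, Wu Jie, Liu Weiwei. SAC-BL: A hypothesis testing framework for unsupervised visual anomaly detection and location // Neural Networks. 2025a. 185. 107147.

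Ma Xinsong, Wu Jie, Liu Weiwei. On the SAC-BL Algorithm for Anomaly Detection // NeurIPS. 2025b.

Storey John D., Taylor Jonathan E., Siegmund David. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach // Journal of the Royal Statistical Society, Series B. 2004. 66, 1. 187–205.

Vovk Vladimir, Gammerman Alexander, Shafer Glenn. Algorithmic Learning in a Random World. Springer, 2005.

Vovk Vladimir, Wang Ruodu. E-values: calibration, combination and applications // Annals of Statistics. 2021. 49, 3. 1736–1754.

Wang Ruodu, Ramdas Aaditya. False discovery rate control with e-values // Journal of the Royal Statistical Society, Series B. 2022. 84, 3. 822–852.

Xu Ziyu, Ramdas Aaditya. More powerful multiple testing under dependence via randomization // arXiv:2305.11126. 2023. Numbering follows the April 2024 version.

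## A Proofs

### A.1 Proof of Theorem 3.1

*Conclusion 1.* Suppose $i^*_{SBL}=j\ge1$. By Eq. (2), $a\,p_{(j)}^{-\gamma}\ge\Lambda/j$, and if $j<n$ then $a\,p_{(j+1)}^{-\gamma}<\Lambda/(j+1)<\Lambda/j$. Hence $\mathcal R_{SBL}=S(\Lambda/j)$, a set of size $j$. Since the FDP is zero when nothing is rejected, we always have

$$\mathrm{FDP}_{SBL}\le\sum_{j=1}^n\frac{V(\Lambda/j)}{j}\,\mathbf 1\big(|S(\Lambda/j)|=j\big).$$

Integrate over the independent uniform variable $\Lambda$ and substitute $t=u/j$. All integrands are nonnegative, so

$$
\begin{aligned}
\mathrm{FDR}_{SBL}
&\le \mathbb E\sum_{j=1}^n\int_0^\infty V(u/j)\,\mathbf 1\big(|S(u/j)|=j\big)\,\frac{du}{j}\\
&=\mathbb E\int_0^\infty V(t)\sum_{j=1}^n\mathbf 1\big(|S(t)|=j\big)\,dt
\;\le\;\int_0^\infty\mathbb E V(t)\,dt .
\end{aligned}
$$

Now $i\in S(t)$ means $p_i\le(a/t)^{1/\gamma}$. Eq. (1) and $0<\delta\le1-\gamma$ therefore give

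$$\mathrm{FDR}_{SBL}\le n_0\int_0^\infty\min\{1,(a/t)^{1/\gamma}\}\,dt=\frac{n_0\,a}{1-\gamma}=\frac{n_0}{n}\cdot\frac{\delta\alpha}{1-\gamma}\le\alpha .$$

*Conclusion 2.* Since $\Lambda<1$, Eq. (2) gives $i^*_{BL}\le i^*_{SBL}$.

*Conclusion 3.* An extra rejection requires $i^*_{BL}<n$, so the condition is necessary. Conversely, $p_{(n)}\le1$ implies that SBL rejects everything when $\Lambda\le na=\delta\alpha$. By independence,

$$\mathbb P(|\mathcal R_{BL}|<|\mathcal R_{SBL}|)\ge\delta\alpha\,\mathbb P(i^*_{BL}<n).$$

Finally, if there is an $i\in\mathcal H_0$, then $\mathbb P(i^*_{BL}=n)\le\mathbb P(p_i^\gamma\le\delta\alpha)\le(\delta\alpha)^{1/\gamma}<1$. ∎

### A.2 Proof of Corollary 4.1

The inequality follows from $\mathcal R_{BL}\subseteq\mathcal R_{SBL}$, and it can be strict only if $\mathrm{FPR}_{BL}>0$. When $\Lambda\le\delta\alpha$, SBL rejects everything and $\mathrm{FPR}_{SBL}=0$. By independence,

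$$\mathbb P(\mathrm{FPR}_{SBL}<\mathrm{FPR}_{BL})\ge\delta\alpha\,\mathbb P(\mathrm{FPR}_{BL}>0).\qquad∎$$

### A.3 Proof that Eq. (3) defines p-values

Clearly $p_i\in(0,1]$. Fix $i\in\mathcal H_0$, and write $z_0=s(X_i^{test})$ and $z_l=s(X_l^{cal})$ for $l\in[k]$. Let $r_l=|\{m\in\{0,\dots,k\}:z_m\ge z_l\}|$, so that $p_i=r_0/(k+1)$.

For $x\ge0$, let $A=\{l:r_l\le x(k+1)\}$. If $A$ is nonempty, an element $l\in A$ with the smallest score satisfies $|A|\le r_l\le x(k+1)$. By exchangeability,

$$\mathbb P(p_i\le x)=\mathbb P(0\in A)=\frac{\mathbb E|A|}{k+1}\le x.\qquad∎$$
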